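# A short proof of the randomized trace bound in A-optimal design of linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the randomized estimators of Herman, Alexanderian, and Saibaba for Bayesian A-optimal design. Their error analysis rests on one main theorem, a bound on the expected error in $\operatorname{tr}(I+A)^{-1}$. We prove it in two paragraphs from Jensen's inequality and the mean of an inverse Wishart matrix. The proof gives a smaller constant, needs no eigenvalue gap, and covers every increasing concave function vanishing at zero. The original passage from this theorem to the design criterion and its gradient treats an indefinite matrix as semidefinite, so we also give new arguments for these consequences. We recover the criterion bound in full. We recover the gradient bound unless the eigenvalue gap is large, and within a factor $9/4$ in all cases.

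**Key words.** A-optimal experimental design; Randomized subspace iteration; Trace estimation; Concave matrix functions.

**AMS subject classifications.** 62K05; 68W20; 65F60.

## 1. Introduction

Choosing where to collect data for a Bayesian inverse problem requires many evaluations of the posterior uncertainty. For linear Gaussian problems, this means computing traces that involve $(I+A)^{-1}$, where $A$ is a large positive semidefinite matrix with decaying eigenvalues. Herman, Alexanderian, and Saibaba [4] replace $A$ by a low-rank approximation $\widehat A$ obtained from randomized subspace iteration.

We focus on the main theorem of their error analysis [4, Theorem A.1]. In the notation of section 2, with $f(x)=x/(1+x)$, it states that
$$
0\le \mathbb E\big[\operatorname{tr}(I+\widehat A)^{-1}-\operatorname{tr}(I+A)^{-1}\big]\le
\mathcal B\equiv\operatorname{tr}f(\Lambda_2)+\operatorname{tr}f(\gamma^{2q-1}C\Lambda_2).\tag{1}
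$$
The original proof has six steps and a case distinction. It imports a block trace inequality, a resolvent perturbation lemma, multiplicative singular value inequalities, and a spectral norm estimate for Gaussian pseudoinverses.

**Related work.** The constant $C$ comes from Saibaba, Alexanderian, and Ipsen [9], who treat the trace and the log-determinant. The closest later result is due to Persson and Kressner [7, Theorem 3.9], and has a second proof in [8, Corollary 1.4]. It bounds the error of the Nyström approximation by $(1+\gamma^{2q-2}\frac{k}{p-1})\operatorname{tr}h(\Lambda_2)$ for operator monotone $h$. A bound with the constant outside the function does not imply (1): it can exceed $2(n-k)$, whereas $\mathcal B$ cannot. A structural bound with the sketch inside the function, at the price of an extra factor, appears in [5, Lemma A.5].

We borrow several ideas. The matrix $H$ in Lemma A.1 and the use of the inverse Wishart mean are from Halko, Martinsson, and Tropp [3]. Appendix A.2 uses the projector form of the Nyström approximation [2] and a resolvent estimate in the spirit of [1, Lemma X.1.4]. Appendix A.3 splits the Gaussian matrix as in [10] and uses an operator Jensen inequality as in [7].

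**Our approach and contributions.**

1. We prove a stronger form of (1); see Theorem 3.1. The idea is to work with the subspace that the algorithm *misses*. It lies in the span of $n-k$ explicit vectors, one for each trailing eigenvalue, and Jensen's inequality treats these vectors one at a time. Appendix A.1 contains the whole proof.
2. The same lemma gives short bounds for the A-optimal criterion and its gradient; see Theorem 3.2.
3. We explain why the bounds stated in [4, sections 3.2 and 5.3] do not follow from (1) by the argument given there, and we repair that argument; see Theorem 3.3. The repair is complete for the criterion. For the gradient, we fall short of the stated constant when $\gamma^{2q-1}$ is small.

## 2. Preliminaries

### 2.1. Randomized subspace iteration

Let $A\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, of rank $r$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Fix integers $k\ge1$, $p\ge2$, and $q\ge1$ with $\ell=k+p\le n$ and $\lambda_k>0$. Put
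$$
\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\quad
\Lambda_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n),\quad
\gamma=\frac{\lambda_{k+1}}{\lambda_k},\quad \kappa=\frac{k}{p-1}.
$$
The algorithm draws a standard Gaussian matrix $\Omega\in\mathbb R^{n\times\ell}$ and computes the thin QR factor $Q$ of $A^q\Omega$. With $P=QQ^\top$ and $N=I-P$, its output is $\widehat A=PAP$.

If $r\le\ell$, then $\widehat A=A$ almost surely and all errors vanish. We therefore assume $r>\ell$. By rotation invariance of $\Omega$, we also take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

Let $\Omega_1$ be the first $k$ rows of $\Omega$ and $\Omega_2$ the others. Set $G=\Omega_2\Omega_1^\dagger$, with entries $G_{ji}$ indexed by $i\le k<j$. Given $\Omega_1$, the rows of $G$ are independent centered Gaussian vectors with covariance $(\Omega_1\Omega_1^\top)^{-1}$. This inverse Wishart matrix has mean $I/(p-1)$ [6, p. 97]. Hence
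$$
\text{the entries of }G\text{ are uncorrelated, and }\ \mathbb E\,G_{ji}^2=\frac1{p-1}.\tag{2}
$$

The constant in (1) is
$$
C=\frac{\ell}{p-1}\cdot\beta_p\cdot\frac{(\sqrt{r-k}+\sqrt\ell+\sqrt2)^2}{p+1},
\qquad \beta_p=e^2\big(2\pi(p+1)\big)^{-2/(p+1)}.
$$
The sequence $\beta_p$ is increasing, and $\beta_2>1$ because $e^3>6\pi$. Since $\ell\ge p+1$, we have $C\ge\kappa$.

### 2.2. The A-optimal criterion and its estimators

Write $R=(I+A)^{-1}$, $\widehat R=(I+\widehat A)^{-1}$, and $D=\widehat R-R=f(A)-f(\widehat A)$.

In [4], $A$ is the prior-preconditioned data-misfit Hessian. The criterion is $\operatorname{tr}((R-I)Z)$, where $Z$ is the symmetrized prior covariance. Its derivative in a design weight is $-\operatorname{tr}(RXRZ)$, where $X$ is the derivative of $A$ in that weight (denoted $\mathbf P_j$ in [4]). The modified A-optimal criterion is the case $Z=I$.

Both $X$ and $Z$ are deterministic and symmetric positive semidefinite, which is all we use about them. The estimators replace $R$ by $\widehat R$, so their errors are, up to sign,
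$$
\varepsilon_{\rm obj}=\operatorname{tr}(DZ),\qquad
\varepsilon_{\rm grad}=\operatorname{tr}(\widehat RX\widehat RZ)-\operatorname{tr}(RXRZ).
$$

## 3. Error analysis

Throughout, $h:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and concave, with $h(0)=0$. We begin with the main result.

**Theorem 3.1.** *The difference $\operatorname{tr}h(A)-\operatorname{tr}h(\widehat A)$ is nonnegative, and*
$$
\mathbb E\big[\operatorname{tr}h(A)-\operatorname{tr}h(\widehat A)\big]\le\operatorname{tr}h\big((1+\gamma^{2q-1}\kappa)\Lambda_2\big).
$$
*In particular, (1) holds.*

*Proof.* See Appendix A.1. ∎

To pass from (1) to the design criterion, Appendix A.2 of the arXiv version of [4] uses $|\operatorname{tr}(DZ)|\le\|Z\|_2\operatorname{tr}D$. The lemma invoked there requires $D\succeq0$, that is, $\widehat A\preceq A$. Since $P(A-\widehat A)P=0$, this would force $(A-\widehat A)P=NAP=0$. Thus $D$ has a negative eigenvalue unless the range of $Q$ is invariant under $A$. The gradient argument has the same gap. The next two theorems avoid this step.

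**Theorem 3.2.** *With $b=1+\gamma^{2q-2}\kappa$,*
$$
\mathbb E|\varepsilon_{\rm obj}|\le\|Z\|_2\operatorname{tr}f(b\Lambda_2),\qquad
\mathbb E|\varepsilon_{\rm grad}|\le2\|Z\|_2\|X\|_2\operatorname{tr}f\big(\tfrac54b\Lambda_2\big).
$$

*Proof.* See Appendix A.2. ∎

**Theorem 3.3.** *Let $\mathcal B$ be as in (1).*

(a) *In all cases, $\mathbb E|\varepsilon_{\rm obj}|\le\|Z\|_2\,\mathcal B$.*

(b) *If $\gamma^{2q-1}C\ge\frac14+\frac54\gamma^{2q-2}\kappa$, and in particular if $\gamma^{2q-1}\ge\frac16$, then $\mathbb E|\varepsilon_{\rm grad}|\le2\|Z\|_2\|X\|_2\,\mathcal B$.*

(c) *In all cases, $\mathbb E|\varepsilon_{\rm grad}|\le\frac92\|Z\|_2\|X\|_2\,\mathcal B$.*

*Proof.* See Appendix A.3. ∎

The bounds in (a) and (b) are exactly those stated in [4]. There, (b) is asserted without our condition on $\gamma$.

## 4. Conclusion

Parametrizing the missed subspace reduces the trace bound of [4] to a scalar second moment and replaces $C$ by $k/(p-1)$. The bounds for the criterion and its gradient need more work because the error matrix is indefinite. We have neither proved nor disproved that the constant $9/2$ in Theorem 3.3(c) can be lowered to $2$.

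## Appendix A. Proofs of bounds

### A.1. Trace of matrix function

We use three elementary facts, in which $B$ and $B'$ are positive semidefinite.

(i) For any orthonormal basis $(u_i)$, $\operatorname{tr}h(B)\le\sum_ih(u_i^\top Bu_i)$. Indeed, Jensen's inequality gives $u_i^\top h(B)u_i\le h(u_i^\top Bu_i)$.

(ii) If $B\preceq B'$, then $\operatorname{tr}h(B)\le\operatorname{tr}h(B')$, since the ordered eigenvalues are monotone.

(iii) For any matrix $L$, $\operatorname{tr}h(LL^\top)=\operatorname{tr}h(L^\top L)$, since the nonzero eigenvalues agree.

**Lemma A.1.** *For real $s\ge\frac12$, let $N_s$ be the orthogonal projector onto $\operatorname{range}(A^s\Omega)^\perp$. Then*
$$
\mathbb E\operatorname{tr}h(N_sAN_s)\le\operatorname{tr}h\big((1+\gamma^{2s-1}\kappa)\Lambda_2\big).
$$

*Proof.* Let $H=\Lambda_2^sG\Lambda_1^{-s}$. A vector $x=(x_1,x_2)$ in the range of $N_s$ is orthogonal to the columns of
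$$
A^s\Omega\,\Omega_1^\dagger\Lambda_1^{-s}=\begin{bmatrix}I\\H\end{bmatrix},
\qquad\text{so}\qquad x=Vx_2\quad\text{with}\quad V=\begin{bmatrix}-H^\top\\I\end{bmatrix}.
$$
Hence $N_s=VL$, where $L$ consists of the last $n-k$ rows of $N_s$. As $\|L\|_2\le1$, we get $N_s=VLL^\top V^\top\preceq VV^\top$. By (i)–(iii),
$$
\operatorname{tr}h(N_sAN_s)=\operatorname{tr}h(A^{1/2}N_sA^{1/2})\le\operatorname{tr}h(V^\top AV)\le\sum_{j>k}h\Big(\lambda_j+\sum_{i\le k}\lambda_iH_{ji}^2\Big).
$$
Now $\lambda_iH_{ji}^2\le\gamma^{2s-1}\lambda_jG_{ji}^2$. Take expectations, using Jensen's inequality and (2). ∎

*Proof of Theorem 3.1.* By (iii) and (ii), $\operatorname{tr}h(\widehat A)=\operatorname{tr}h(A^{1/2}PA^{1/2})\le\operatorname{tr}h(A)$. Next, apply (i) to $A$, with a basis made of eigenvectors of $PAP$ in the range of $P$ and of $NAN$ in the range of $N$. This gives
$$
\operatorname{tr}h(A)\le\operatorname{tr}h(\widehat A)+\operatorname{tr}h(NAN),
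$$
and Lemma A.1 with $s=q$ yields the bound. To obtain (1), take $h=f$ and use $f(x+y)\le f(x)+f(y)$ and $\kappa\le C$. ∎

This completes the proof of the main theorem. The rest of the appendix concerns the design criterion. By scaling, we assume $0\preceq X,Z\preceq I$ from now on.

### A.2. Proof of Theorem 3.2

Let $M=A^{1/2}N_{q-1/2}A^{1/2}$, with ordered eigenvalues $\mu_i$. The Nyström approximation $A_0=A-M$ is positive semidefinite, and its range lies in that of $A^q\Omega$. Therefore
$$
A=A_0+M,\qquad\widehat A=A_0+PMP.
$$
Put $R_0=(I+A_0)^{-1}$. For $B\in\{M,PMP\}$, define
$$
D_B=R_0-(I+A_0+B)^{-1}=R_0^{1/2}f\big(R_0^{1/2}BR_0^{1/2}\big)R_0^{1/2}.
$$
Congruence by a contraction does not increase any ordered eigenvalue of a positive semidefinite matrix. So the eigenvalues $d_i$ of $D_B$ satisfy $0\le d_i\le f(\mu_i)$. Since $D=D_M-D_{PMP}$, the error $\varepsilon_{\rm obj}$ is a difference of two numbers in $[0,\operatorname{tr}f(M)]$. Lemma A.1 with $s=q-\frac12$, together with (iii), gives the first bound.

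Similarly, $\varepsilon_{\rm grad}$ is the difference of the two values of
$$
\operatorname{tr}(R_0XR_0Z)-\operatorname{tr}\big((R_0-D_B)X(R_0-D_B)Z\big)=\sum_id_i\,u_i^\top XSZu_i,
$$
where $S=2R_0-D_B$ and the $u_i$ are orthonormal eigenvectors of $D_B$. We have $0\preceq S\preceq2I-d_iu_iu_i^\top$. With $a=u_i^\top Xu_i\in[0,1]$, this gives
$$
u_i^\top XSXu_i\le2a-d_ia^2\le2-d_i,
$$
and likewise for $Z$. Polarization and the Cauchy–Schwarz inequality now yield
$$
-\tfrac12\le-\tfrac14u_i^\top(X-Z)S(X-Z)u_i\le u_i^\top XSZu_i\le2-d_i.
$$
Since $2d-d^2$ increases on $[0,1]$,
$$
|\varepsilon_{\rm grad}|\le\sum_i\Big(\tfrac52f(\mu_i)-f(\mu_i)^2\Big)\le\sum_i\frac{\frac52f(\mu_i)}{1+\frac14f(\mu_i)}=2\operatorname{tr}f\big(\tfrac54M\big).
$$
Apply Lemma A.1 with $h(x)=f(5x/4)$. ∎

### A.3. Proof of Theorem 3.3

Theorem 3.2 gives part (a) when $\gamma C\ge\kappa$. For smaller $\gamma$, we expand the error to first order in $G$ and use the symmetry $G\mapsto-G$.

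Write $f_i=f(\lambda_i)$ and $F=f(A)=F_1+F_2$, where $F_1$ keeps the first $k$ diagonal entries. Put
$$
\tau=\operatorname{tr}F_2,\qquad\varphi=f_{k+1},\qquad\sigma^2=\sum_{j>k}(\lambda_j/\lambda_k)^{2q},\qquad\delta=\kappa f_k\sigma^2.
$$
The matrix $\widehat R-N=Q(Q^\top R^{-1}Q)^{-1}Q^\top$ becomes an orthogonal projector under congruence by $R^{-1/2}$. Hence $\widehat R-N\preceq R$. This inequality and its compression by $P$ read
$$
D\preceq N,\qquad PFP\preceq f(\widehat A).\tag{3}
$$

**Lemma A.2.** *If $\gamma\le\frac12$, then $\mathbb E|\varepsilon_{\rm obj}|\le\tau+5\delta$.*

*Proof.* By convexity in $Z$, we may assume that $Z$ is an orthogonal projector.

*Step 1. Expanding the projector.* Let $\Pi$ project onto the first $k$ coordinates. Let $P'$ project onto $A^q\Omega(\ker\Omega_1)$, so that $\Pi P'=0$. Given $\Omega_1$, the restrictions of $\Omega_2$ to $\ker\Omega_1$ and to its orthogonal complement are independent, and the law of $P'$ does not depend on $\Omega_1$. Thus $P'$ is independent of $G$.

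With $H=\Lambda_2^qG\Lambda_1^{-q}$, set
$$
P_0=\Pi+P',\qquad N_0=I-P_0,\qquad K=N_0\begin{bmatrix}0&0\\H&0\end{bmatrix}=N_0K\Pi.
$$
The range of $P$ is that of $P_0+K$, which is orthogonal to the range of $N_0-K^\top$. Hence $NP_0=-NK$ and $PN_0=PK^\top$. Using these identities twice,
$$
P-P_0=PK^\top+NK=K+K^\top+NKK^\top-PK^\top K.\tag{4}
$$

*Step 2. The structural bound.* Let $U=F-P_0FP_0=F_2-P'F_2P'$. Dropping the semidefinite term $(P-P_0)F(P-P_0)$, we obtain from (3)
$$
D\preceq F-PFP\preceq U-(P-P_0)FP_0-P_0F(P-P_0).
$$
Define $x=\operatorname{tr}(ZU)$, $y=\operatorname{tr}((I-Z)U)$, and $\xi=\xi_1+\xi_2$, where
$$
\xi_1=-2\operatorname{tr}(ZKF_1),\qquad\xi_2=-2\operatorname{tr}(ZP'F_2K).
$$
Both $\xi_i$ change sign when $Z$ is replaced by $I-Z$. Also, $\|P'F_2N_0\|_2=\|P'(F_2-\frac\varphi2I)N_0\|_2\le\frac\varphi2$. So (4) gives
$$
\operatorname{tr}(ZD)\le x+\xi+\rho_0,\qquad\operatorname{tr}((I-Z)D)\le y-\xi+\rho_0,
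$$
with $\rho_0=\varphi\|K\|_F^2+2\|K\|_F\|KF_1\|_F$.

By (iii) and (i), $\operatorname{tr}f(\widehat A)\le\sum_if(\lambda_iP_{ii})$. Bounding each term by the tangent of $f$ at $\lambda_i$, and then using (4), we get
$$
\operatorname{tr}D\ge\sum_if_i(1-f_i)N_{ii}\ge(1-\varphi)\operatorname{tr}(NF_2)\ge(1-\varphi)\big(x+y-\varphi\|K\|_F^2\big).
$$
Since $-\varepsilon_{\rm obj}=\operatorname{tr}((I-Z)D)-\operatorname{tr}D$, these bounds combine to
$$
|\varepsilon_{\rm obj}|\le m+|x-m+\xi|+\rho,\qquad m=\tfrac\varphi2(x+y),\quad\rho=\rho_0+\varphi(1-\varphi)\|K\|_F^2.\tag{5}
$$
The function $f(\lambda)/\lambda^q$ is decreasing. Thus (2) gives $\mathbb E\|K\|_F^2\le\kappa\sigma^2$ and $\mathbb E\|KF_1\|_F^2\le\kappa f_k^2\sigma^2$, and so $\mathbb E\rho\le(4-\varphi)\delta$.

*Step 3. The coefficients of the linear term.* Let $t=\max\{x,y,\tau/2\}\le\tau$ and $c_j=\|\Pi ZN_0e_j\|^2$. We claim that
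$$
\tau\sum_{j>k}f_jc_j\le t(\tau-t).\tag{6}
$$
First, $c_j\le\frac14$, because $\Pi ZN_0=\Pi(Z-\frac12I)N_0$. Next, for $j>k$, put
$$
w=P'e_j,\qquad v=(I-Z)e_j+Zw=e_j-ZN_0e_j,\qquad\theta_j=\|v\|^2.
$$
Then $c_j=\|\Pi v\|^2$ and $\sum_{j>k}f_j\theta_j=\tau-x$. Since $\Pi(e_j+w)=0$,
$$
c_j\le\theta_j-\frac{\langle v,e_j+w\rangle^2}{\|e_j+w\|^2}=\theta_j-\frac{(\theta_j+\|w\|^2)^2}{1+3\|w\|^2}.
$$
For $\theta_j\le\frac12$, the right side is at most $\theta_j(1-\theta_j)$. Thus $c_j\le g(\theta_j)$, where $g$ is the concave function equal to $\theta(1-\theta)$ on $[0,\frac12]$ and to $\frac14$ beyond. By Jensen's inequality, the left side of (6) is at most $\tau^2g(1-x/\tau)$. Replacing $Z$ by $I-Z$ leaves $c_j$ unchanged and replaces $x$ by $y$. This proves (6).

*Step 4. The expectation bound.* Let $\alpha=1-\varphi/2$, and let $\mathbb E'$ denote expectation given $P'$. Since $\gamma\le\frac12$, for $j>k$ we have
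$$
f_k(\lambda_j/\lambda_k)^q\le f_j\,\frac{1+\lambda_{k+1}}{1+2\lambda_{k+1}}=\frac{f_j}{1+\varphi}\le\alpha f_j.
$$
By (2), $\mathbb E'\xi_1^2\le\frac4{p-1}\sum_{j>k}f_k^2(\lambda_j/\lambda_k)^{2q}c_j$. We bound this in two ways: by (6) with $f_j\le\tau$, and by $c_j\le\frac14$. For $\xi_2$ we use $\|\Pi ZP'F_2N_0\|_2\le\varphi/4$. The results are
$$
\mathbb E'\xi_1^2\le\min\Big\{4\alpha^2t(\tau-t),\ \frac{f_k^2\sigma^2}{p-1}\Big\},\qquad\mathbb E'\xi_2^2\le\frac{\varphi^2\sigma^2}{4(p-1)}.
$$
Hence $\mathbb E'\xi^2\le4\alpha^2t(\tau-t)+\frac54\varphi\delta$ by the Cauchy–Schwarz inequality.

Given $P'$, the variable $\xi$ is symmetric, so $\mathbb E'|x-m+\xi|=\mathbb E'\max\{|x-m|,|\xi|\}$. Because $0\le x+y\le\tau$, we have
$$
m+|x-m|\le t\le\tfrac\varphi2\tau+\alpha t,\qquad m+|\xi|\le\tfrac\varphi2\tau+\alpha t+\frac{\xi^2}{4\alpha t}.
$$
Using $4\alpha t\ge(2-\varphi)\varphi$, we conclude that
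$$
m+\mathbb E'|x-m+\xi|\le\tfrac\varphi2\tau+\alpha t+\alpha(\tau-t)+\frac{5\delta}{4(2-\varphi)}\le\tau+(1+\varphi)\delta.
$$
Inserting this and the bound on $\mathbb E\rho$ into (5) proves the lemma. ∎

*Proof of Theorem 3.3.* We first sharpen the lower bound on $C$. Let $z=\ell/(p+1)\ge1$, so that $\kappa\le3z$. Since $r-k\ge p+1$,
$$
\frac{p-1}{\ell}\,C\ge\beta_p\Big(\sqrt z+1+\sqrt{\tfrac2{p+1}}\Big)^2\ge z-1+\beta_p\Big(2+\sqrt{\tfrac2{p+1}}\Big)^2\ge z+7.\tag{7}
$$
The last step uses $\beta_2>1.04$, $\beta_4>\beta_3>1.4$, and $\beta_p>2$ for $p\ge5$.

(a) If $\gamma C\ge\kappa$, use Theorem 3.2 and the subadditivity of $f$. Otherwise $\gamma<\kappa/C\le1/(z+7)$, and Lemma A.2 applies. For $j>k$ with $\lambda_j>0$, the identity $1/f(x)=1+1/x$ gives
$$
\frac{5\kappa f_k(\lambda_j/\lambda_k)^{2q}}{f(\gamma^{2q-1}C\lambda_j)}\le5\kappa\gamma^2+\frac{5\kappa}C\le\frac{5(4z+7)}{(z+7)^2}<1.
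$$
Clearing the denominator and summing over $j$ yields $\tau+5\delta\le\mathcal B$.

(b) The hypothesis says that $\frac54b\le1+\gamma^{2q-1}C$, so Theorem 3.2 and subadditivity give the bound. By (7), $\frac14+\frac54\kappa\le\frac54\cdot\frac{\ell}{p-1}\le\frac5{32}C$. The hypothesis therefore holds when $\gamma^{2q-1}\ge\frac16$.

(c) Let $W=\frac12(XRZ+ZRX)$, so that
$$
\varepsilon_{\rm grad}=2\operatorname{tr}(DW)+\operatorname{tr}(DXDZ).
$$
We have $\|W\|_2\le1$, and polarization gives $W\succeq-\frac14I$. Applying (a) to the positive and negative parts of $W$ gives $\mathbb E|\operatorname{tr}(DW)|\le\frac54\mathcal B$.

The ordered eigenvalues of $\widehat A$ are at most those of $A$, so $\operatorname{tr}f(\widehat A)^2\le\operatorname{tr}F^2$. With (3) and Jensen's inequality as in (i),
$$
|\operatorname{tr}(DXDZ)|\le\|D\|_F^2\le2\operatorname{tr}(FD)\le2\operatorname{tr}(FN)\le2\operatorname{tr}f(NAN).
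$$
By Lemma A.1, the right side has mean at most $2\mathcal B$. The total is $\frac92\mathcal B$. ∎
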